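# Optimal sample sizes for conditional independence tests in positive-unlabelled and semi-supervised data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov blanket discovery rests on tests of conditional independence. For a partially labelled binary target, Sechidis and Brown proposed a surrogate G-test, with a correction factor that converts a supervised sample size into a partially labelled one. We determine the sample size required by the best possible test. Suppose that the feature has bounded arity, the conditioning set has $m$ configurations, and the two classes are labelled with probabilities $b\le c\le 1/2$. Up to constant factors, the number of examples necessary and sufficient to detect a conditional mutual information of $\varepsilon$ is

$$\min\Big\{\frac{m^{6/7}}{c^{2/7}\varepsilon^{8/7}},\frac{m^{7/8}}{c^{1/4}\varepsilon}\Big\}+\min\Big\{\frac{\sqrt m}{c\varepsilon^2},\frac{m^{3/4}}{b\varepsilon}\Big\}+\frac1{b\varepsilon}\ln\Big(1+\frac b{c\varepsilon}\Big).$$

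The limit $b=0$ gives the positive-unlabelled case. One test attains this rate throughout. It is valid at every sample size and needs no prior knowledge. The true cost of missing labels can be arbitrarily larger, or arbitrarily smaller, than the correction factor suggests.

**Keywords:** Markov blanket discovery; Conditional independence; Positive unlabelled; Semi supervised; Sample complexity

## 1 Introduction

The Markov blanket of a target is a set of features that makes all other features irrelevant for predicting it. Discovery algorithms build this set by asking repeatedly whether a feature $X$ is independent of the target $Y$ given other features $\mathbf Z$. A false rejection adds a spurious feature to the blanket, and a false acceptance loses a real one. When labels are scarce, we need to know how much data keeps both errors small.

Sechidis & Brown [14] showed that the first error can be controlled by replacing $Y$ with the indicator $S_P$ of a positive label. For the second error, their Theorem 3 states that this replacement multiplies the non-centrality parameter of the G-test by a factor $\kappa_P$, which depends only on the class prior and the labelling probability. We replace this statement about the large-sample behaviour of one test with finite-sample upper bounds and matching lower bounds over all tests.

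Sections 2 and 3 give the background. Section 4 presents the test and treats *positive-unlabelled* (PU) data. Section 5 treats *semi-supervised* (SS) data, and Section 6 works out what missing labels cost. The longer proofs are in the appendices.

A toy example shows why a new analysis is needed. Let $X$ and $Z$ be independent fair bits, and let $\delta\le 1/2$.

- When $Z=0$, the target is positive with probability $\delta$, whatever the value of $X$.
- When $Z=1$, the target is negative with probability $2\delta X$.

Label each positive example with probability $c\le1/2$. The classes are balanced, so $\kappa_P=c/(2-c)$. However,

$$I(X;Y|Z)\ge \tfrac12\delta\ln2,\qquad I(X;S_P|Z)\le 2c\delta^2. \tag{1}$$

The first bound holds because every negative example with $Z=1$ has $X=1$. For the second, replace $2\delta X$ by $\delta$ to obtain a conditionally independent model. The $\chi^2$-divergence of the law of $(X,S_P,Z)$ from its law in that model is at most $2c\delta^2$. So the ratio of the two informations tends to zero with $\delta$, while $\kappa_P$ stays fixed.

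## 2 Background: Conditional independence tests

### 2.1 Markov blankets and sample size determination

A set of features $\mathbf X_{\rm MB}$ is a Markov blanket of $Y$ if the remaining features are independent of $Y$ given $\mathbf X_{\rm MB}$. Algorithms such as Grow-Shrink [11] find it through queries of the form $X\perp\!\!\!\perp Y\,|\,\mathbf Z$.

Throughout, $Y\in\{+,-\}$, the feature $X$ takes $k\ge2$ values, and $\mathbf Z$ takes $m\ge1$ values. We call a value $z$ of $\mathbf Z$ a *stratum* and a pair $(x,z)$ a *cell*. In blanket discovery $k$ is usually small, while $m$ is exponential in the size of the candidate blanket. As in [14], effect size is measured by $I(X;Y|\mathbf Z)$, here in nats. Sample size determination asks how many examples are needed to detect an effect of a given size.

### 2.2 Known results for fully labelled data

Canonne et al. [2] proved that, for binary variables and separation $\varepsilon$ in total variation, the optimal sample size has order
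$$\sqrt m/\varepsilon^2+\min\{m^{6/7}\varepsilon^{-8/7},\,m^{7/8}\varepsilon^{-1}\}.$$
They also gave upper bounds for larger alphabets. Seyfried et al. [17] studied separation in conditional mutual information. For bounded $k$, their bounds match up to polylogarithmic factors. Kim et al. [9] calibrated tests of this kind by permutation and showed that the G-test can be suboptimal. All three works assume that every label is observed.

Without conditioning, the closest analogue of partial labelling is two-sample testing with unequal sample sizes, whose rate in total variation is known [1, 3].

## 3 Background: Partially labelled targets

### 3.1 The labelling model

We observe $N$ independent examples. The features are always visible. Given $Y=y$, the label is revealed with probability $c_y$, independently of the features. This is the *selected completely at random* assumption [4, 14]. We name the classes so that
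$$c=c_+\ \ge\ c_-=b,\qquad c>0 .$$
PU data have $b=0$, and fully supervised data have $b=c=1$.

**Definition 1 (Optimal sample size).** *$N^*(c,b)=N^*(m,k,\varepsilon;c,b)$ is the least $N$ for which some test rejects with probability at most $1/10$ whenever $I(X;Y|\mathbf Z)=0$, and with probability at least $9/10$ whenever $I(X;Y|\mathbf Z)\ge\varepsilon$. The test may be randomised and may know $m,k,\varepsilon,c$ and $b$.*

We assume $0<\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$, and put $L=\ln(1/\varepsilon)$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, or constants depending on $k$ when we say that $k$ is fixed.

### 3.2 Surrogate tests and their correction factors

Let $S_P$ indicate a positive label and $S_N$ a negative label. Sechidis et al. [16] derived the factor
$$\kappa_P=\frac{c\,(1-p(y^+))}{1-c\,p(y^+)}$$
for the unconditional test based on $S_P$. Sechidis & Brown [14] stated the same factor for the conditional test, with an analogue for $S_N$. They also gave a rule for choosing between the surrogates, which they developed further in [15].

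Within a stratum, replacing $Y$ by $S_P$ multiplies Pearson's $\chi^2$ effect size by exactly
$$\frac{c\,(1-p(y^+|z))}{1-c\,p(y^+|z)}.$$
Thus $\kappa_P$ describes weak effects when the class probability is the same in all strata. Example (1) shows that it does not apply in general.

Hirose et al. [6] recently proposed weakly supervised tests of a different hypothesis, the independence of two features given the class. We know of no earlier matching bounds on $N^*(c,b)$ in terms of the labelling probabilities.

## 4 Sample size determination in positive-unlabelled data

We first describe a test that serves both labelling scenarios, and then give its sample size in PU data.

### 4.1 A matched-pairs test

The test matches labelled examples with controls from the same stratum. It combines the paired U-statistic of Gretton et al. [5], calibration by sign symmetry (see [13]), and weights estimated on separate data, a form of flattening [3, 8].

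**Batches.** Put $n=N/10$ and $\alpha_0=\alpha/8$, where $\alpha$ is the significance level. Take five disjoint batches of independent $\mathrm{Poi}(n)$ sizes. If the data run out, accept independence. Otherwise do the following for each class $y$.

**Cases and controls.** In stratum $z$, the *cases* $X_1,\dots,X_A$ are the feature values of the examples labelled $y$ in batch 1. The *controls* $X'_1,\dots,X'_R$ are the feature values of all examples in batch 2. For $i\le K=\min(A,R)$, put
$$\xi_i(x)=\mathbf 1\{X_i=x\}-\mathbf 1\{X_i'=x\}.$$

**Weights.** For a cell $(x,z)$, let $\hat\lambda$ count the examples of its stratum in batch 3. Let $\hat r$ count the examples of the cell in batch 4, and let $\hat a$ count the examples of its stratum labelled $y$ in batch 5. Define
$$W^{(1)}=\frac1{1+\hat\lambda},\qquad W^{(2)}=\frac1{1+\hat r},\qquad W^{(3)}=\Big(\frac1{\sqrt m}+\frac{(1+\hat a)(1+\hat r)}{1+\hat\lambda}\Big)^{-1}. \tag{2}$$

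**Pair tests.** For each of these three weights $W$, compute
$$h^z_{ij}=\sum_xW_{xz}\,\xi_i(x)\xi_j(x),\qquad T=\sum_z\sum_{i<j}h^z_{ij},\qquad V=\sum_z\sum_{i<j}(h^z_{ij})^2 .$$
Reject if $T>\sqrt{V/\alpha_0}$.

**Ratio test.** Let $A_x$ and $R_x$ count the cases and controls of a stratum that equal $x$. Reject if some cell satisfies
$$A_x(A+R)>\frac{mk}{\alpha_0}\,A\,(A_x+R_x).$$

The *matched-pairs test* rejects if any of these eight tests, four per class, rejects. It does not use $\varepsilon$, $c$, $b$ or the class prior.

**Theorem 1 (Validity at every sample size).** *If $X\perp\!\!\!\perp Y\,|\,\mathbf Z$, the matched-pairs test rejects with probability at most $\alpha$.*

*Proof.* Running out of data only causes acceptance, so we may suppose that the supply is unlimited. Under independence, the cases and controls of a stratum have the same law.

Multiplying the vectors $\xi_i$ by independent fair signs therefore preserves their joint law. It leaves $V$ unchanged, and the average of $T^2$ over the signs is $V$. By Markov's inequality, each pair test has level $\alpha_0$.

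Given $A$, $R$ and $A_x+R_x$, the count $A_x$ is hypergeometric with mean $A(A_x+R_x)/(A+R)$. Markov's inequality and a union bound over the cells give level $\alpha_0$ for each ratio test. ∎

### 4.2 The optimal sample size

Define
$$\Phi_1=\min\Big\{\frac{m^{6/7}(k/c)^{2/7}}{\varepsilon^{8/7}},\ \frac{m^{7/8}(k/c)^{1/4}}{\varepsilon}\Big\},$$
$$\Phi_2(\delta)=\min\Big\{\frac{(mk/c)^{2/3}}{\delta^{4/3}},\ \frac{(mk)^{3/4}}{c^{1/2}\delta}\Big\},\qquad \Phi_3=\frac{\sqrt{mk}}{c\,\varepsilon^2}.$$
These are the costs of finding dependence in rarely seen strata, in rarely seen cells, and in frequently seen cells.

**Theorem 2 (Optimal sample size in PU data).** *For all $m\ge 1$, $k\ge2$ and $0<c\le1/2$,*
$$\Phi_1+\Phi_2(\varepsilon)+\Phi_3\ \lesssim\ N^*(c,0)\ \lesssim\ \Phi_1+\Phi_2(\varepsilon/L)+\Phi_3 .$$
*For fixed $k$ the bounds match:*
$$N^*(c,0)\asymp\min\Big\{\frac{m^{6/7}}{c^{2/7}\varepsilon^{8/7}},\frac{m^{7/8}}{c^{1/4}\varepsilon}\Big\}+\frac{\sqrt m}{c\,\varepsilon^2}.$$
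*The matched-pairs test with $\alpha=1/10$ attains the upper bounds.*

Appendix A proves the upper bounds and Appendix B the lower bounds.

## 5 Sample size determination in semi-supervised data

We now allow labels from both classes, and then compare the resulting rate with the strategy of choosing one surrogate.

### 5.1 The optimal sample size

The term $\Phi_3$ comes from strata in which negative examples are rare. Negative labels allow us to replace it with the sum of
$$\Phi_4=\min\Big\{\frac{\sqrt m}{c\,\varepsilon^2},\frac{m^{3/4}}{b\,\varepsilon}\Big\}\qquad\text{and}\qquad \Phi_5=\frac1{b\,\varepsilon}\ln\Big(1+\frac b{c\,\varepsilon}\Big).$$
At $b=0$ both are defined by their limits.

**Theorem 3 (Optimal sample size in SS data).** *Fix $k$. For all $m\ge1$ and $0\le b\le c\le1/2$ with $c>0$,*
$$N^*(c,b)\asymp\Phi_1+\Phi_4+\Phi_5 .$$
*The matched-pairs test with $\alpha=1/10$ attains this rate.*

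The proof is also in the appendices. No logarithmic factors are hidden.

### 5.2 When labels from the second class help

**Corollary 1 (Threshold for negative labels).** *Fix $k$ and let $c\le 1/2$. Along any sequence of parameters, $N^*(c,b)/N^*(c,0)\to0$ if and only if*
$$\frac{b}{c\,\varepsilon\, m^{1/4}}\to\infty\qquad\text{and}\qquad\frac{\Phi_1}{\Phi_3}\to0 .$$

*Proof.* With $u=b/(c\varepsilon)$, we have $\Phi_4/\Phi_3\asymp\min\{1,m^{1/4}/u\}$ and $\Phi_5/\Phi_3\le\ln(1+u)/u$. Apply Theorems 2 and 3. ∎

**Corollary 2 (One surrogate is not enough).** *Let $m=k=2$ and $b=c\le1/2$. Consider a procedure that selects $S_P$ or $S_N$ from the class prior and the labelling probabilities, and then sees the labels only through that surrogate. It needs $\gtrsim1/(c\varepsilon^2)$ examples. The matched-pairs test needs $\lesssim L/(c\varepsilon)$.*

*Proof.* Take the toy example with $\delta=3\varepsilon$, together with its independent counterpart. Both have class prior $1/2$. Their laws of $(X,S_P,Z)$ have $\chi^2$-divergence at most $18c\varepsilon^2$, so telling them apart takes $\gtrsim 1/(c\varepsilon^2)$ examples. If the procedure selects $S_N$ at prior $1/2$, exchange the classes. The last claim follows from Theorem 3. ∎

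## 6 Exploring the rates — What missing labels cost

Full supervision is equivalent, up to constants, to $b=c=1/2$. In one direction we hide half of the labels. In the other we discard the unlabelled examples and restore the error probabilities by a majority vote. For fixed $k$, Theorem 3 therefore gives
$$N^*(1,1)\asymp\min\{m^{6/7}\varepsilon^{-8/7},\,m^{7/8}\varepsilon^{-1}\}+L/\varepsilon. \tag{3}$$

For roughly balanced classes, the factor $\kappa_P$ suggests that PU data inflate the sample size by about $1/c$. The worst-case inflation behaves differently.

**Corollary 3 (The cost of PU labelling).** *Fix $k$, let $c\le1/2$, and put $\Gamma=N^*(c,0)/N^*(1,1)$.*

1. *For fixed $m$, $\ \Gamma\asymp 1/(c\,\varepsilon L)$.*
2. *For fixed $\varepsilon$, $\ \Gamma\asymp\max\{c^{-2/7},\,m^{-5/14}c^{-1}\}$.*

*The constants may depend on the fixed quantities.*

*Proof.* For fixed $m$, the two sample sizes have orders $1/(c\varepsilon^2)$ and $L/\varepsilon$. For fixed $\varepsilon$, Theorem 2 gives order $m^{6/7}c^{-2/7}$ when $c\ge m^{-1/2}$ and order $\sqrt m/c$ otherwise, while (3) gives order $m^{6/7}$. ∎

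Small effects are thus much more expensive than $\kappa_P$ suggests, and large conditioning sets are much cheaper. At fixed $\varepsilon$ and $c=m^{-1/2}$, it suffices to have $O(\sqrt m)$ positive labels among $O(m)$ examples. A supervised test needs order $m^{6/7}$ labels.

These conclusions do not rely on an extreme class prior. We can give half of the probability to an extra stratum with a fair, independent label. This halves the information and puts $p(y^+)$ in $[1/4,3/4]$, and samples from the new model can be simulated from the old one. For $m\ge2$ and $\varepsilon\le\varepsilon_0/2$, the lower bounds therefore persist when the prior is restricted to that interval.

The guarantee for one test extends to a whole discovery procedure.

**Corollary 4 (Markov blanket recovery).** *Fix $k$ and let $c\le1/2$. Suppose that a deterministic algorithm finds the blanket of $Y$ using $Q\ge1$ correctly answered queries $X\perp\!\!\!\perp Y\,|\,\mathbf Z$. Suppose also that each of these queries has at most $m$ strata, and information either zero or at least $\varepsilon$. Then $O\big((\Phi_1+\Phi_4+\Phi_5)\ln(2Q/\beta)\big)$ partially labelled examples recover the blanket with probability at least $1-\beta$.*

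*Proof.* Split the data into $O(\ln(2Q/\beta))$ parts, and answer each query by a majority vote of matched-pairs tests. Each query on the error-free execution path is answered wrongly with probability at most $\beta/Q$. That path does not depend on the data, so a union bound applies. ∎

## 7 Conclusions and future work

For features of bounded arity and labelling probabilities at most $1/2$, we determined the optimal sample size for testing conditional independence, up to constant factors. One test, which needs no prior knowledge, is optimal in both PU and SS data.

Several questions remain open. When $k$ grows, the middle terms of Theorem 2 differ by a factor of at most $L^{4/3}$, and we have not determined the dependence on $k$ in Theorem 3. Our guarantees are worst-case and our constants are not optimised. An empirical comparison with the G-test is also left for future work.

## A Proofs of the upper bounds

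We write $u\gg v$ when $u\ge Hv$ for a sufficiently large constant $H$. The batches exhaust the data with probability at most $1/(5n)$. It therefore suffices to show that, with an unlimited supply, one of the eight tests rejects with probability at least $0.95$.

For a class $y$ and a cell $(x,z)$, put
$$\lambda=np(z),\quad r=np(x,z),\quad \eta=p(y|z),\quad a=c_y\lambda\eta,\quad g=\min(1,\lambda),$$
$$q=r\eta,\qquad D=|np(x,y,z)-q|.$$
The deviation $D$ is the same for both classes. Sums without an index run over all cells.

### A.1 Power of a pair test

Let $w^{(i)}$ be the weight (2) with $\lambda,r,a$ in place of their estimates. For $U\sim\mathrm{Poi}(u)$, we have $\mathbb E(1+U)^j\asymp(1+u)^j$ for $j=\pm1,\pm2$. Since batches 3 to 5 are independent, each weight satisfies
$$\mathbb E W^2\lesssim w^2,\qquad \mathbb E[1/W]\lesssim1/w. \tag{4}$$

**Lemma 1 (Signal against noise).** *The pair test for class $y$ and weight $W$ rejects with probability at least $0.95$ if*
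$$c_y\sum g^2wD^2\ \gg\ \Big(\sum g^2w^2(q^2+D^2)\Big)^{1/2}>0 .$$

*Proof.* Condition on the weights, and consider one stratum with $a>0$. The counts $A\sim\mathrm{Poi}(a)$ and $R\sim\mathrm{Poi}(\lambda)$ are independent, and $a\le\lambda$. Write $(K)_j$ for the falling factorial, and put $\beta=\mathbb E\binom K2$. Then
$$\mathbb E(K)_j\le\mathbb E(A)_j\,\Pr(R\ge j)\le(ag)^j .$$
Also $\beta\gtrsim(ag)^2$. For $a\le100$ this follows from $\beta\ge\Pr(A=2)\Pr(R\ge2)$. For $a>100$, Chebyshev's inequality gives $\Pr(K\ge a/2)\ge1/2$. Hence
$$\beta\asymp(ag)^2,\qquad \mathbb E(K)_3\lesssim\beta^{3/2}.$$

The Poisson Poincaré inequality [10, Chapter 18] states that
$$\operatorname{Var}f(A,R)\le a\,\mathbb E\big(f(A+1,R)-f(A,R)\big)^2+\lambda\,\mathbb E\big(f(A,R+1)-f(A,R)\big)^2.$$
For $f=\binom K2$, the first term equals
$$a\,\mathbb E[A^2\mathbf 1\{A<R\}]=\mathbb E[A(A-1)^2\mathbf 1\{A\le R\}]\le\mathbb E[K(K-1)^2].$$
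The second term has the same bound. Thus $\operatorname{Var}\binom K2\le2\mathbb E(K)_3+4\beta$.

Let $v=(\sqrt{W_{xz}}\,\xi_1(x))_x$, $\bar v=\mathbb Ev$ and $\Sigma=\mathbb Evv^\top$. Put
$$\theta=\mathbb Eh_{12}=|\bar v|^2,\qquad s^2=\mathbb Eh_{12}^2=\operatorname{tr}\Sigma^2.$$
Then $\theta\le s$ and $\mathbb Eh_{12}h_{13}=\bar v^\top\Sigma\bar v\le\theta s$. By conditioning on $K$, the stratum's contribution $T_z$ satisfies
$$\operatorname{Var}T_z\le\beta s^2+\mathbb E(K)_3\,\theta s+\theta^2\operatorname{Var}\tbinom K2\lesssim\beta s^2+(\beta\theta)(\beta s^2)^{1/2}.$$

The strata are independent. With $\mu=\mathbb ET=\sum_z\beta\theta$ and $\sigma^2=\mathbb EV=\sum_z\beta s^2$, we get $\operatorname{Var}T\lesssim\sigma^2+\mu\sigma$. If $\mu\gg\sigma$ and $\mu>0$, then $T\ge\mu/2$ and $V\le100\sigma^2$ with probability at least $0.98$. On that event the test rejects.

Let $P$ and $P'$ be the laws of a case and a control. Since $h_{12}$ is a signed sum of four weighted collision indicators, $s^2\le4\sum_xW_{xz}^2(P_x+P'_x)^2$. Also $a|P_x-P'_x|=c_yD$ and $aP'_x=c_yq$. Therefore
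$$\mu\asymp c_y^2\sum g^2WD^2,\qquad\sigma^2\lesssim c_y^2\sum g^2W^2(q^2+D^2).$$

By (4) and Markov's inequality, with probability at least $0.98$ over the weights,
$$\sum g^2W^2(q^2+D^2)\lesssim\sum g^2w^2(q^2+D^2),\qquad\sum g^2D^2w^2/W\lesssim\sum g^2D^2w .$$
By Cauchy–Schwarz, the second bound gives $\sum g^2WD^2\gtrsim\sum g^2wD^2$. The hypothesis now yields $\mu\gg\sigma$ and $\mu>0$. ∎

### A.2 Locating the information

Let $\phi(v)=v\ln v-v+1\ge0$, and put
$$J=q\,\phi\big(np(x,y,z)/q\big),\qquad t=D/q.$$
Cells with $q=0$ have $D=0$, carry no information and are omitted. For a set $\mathcal F$ of cells, $J(\mathcal F)$ and $D(\mathcal F)$ denote sums over $\mathcal F$.

The sum of $J$ over all cells and both classes is $nI(X;Y|\mathbf Z)\ge n\varepsilon$. From now on, fix a class $y$ with $\sum J\ge n\varepsilon/2$. Call $\mathcal F$ *substantial* if $J(\mathcal F)\ge n\varepsilon/12$. Every partition of the cells into at most six sets has a substantial member.

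Both $np(x,y,z)$ and $q$ lie in $[0,\min(r,\lambda\eta)]$, and each sums to $\lambda\eta$ over $x$. Hence
$$q,D\le r,\qquad t\le\min\{1/\eta,\lambda/r\},\qquad\sum_xDt\le\sum_xD/\eta\le2\lambda. \tag{5}$$

**Lemma 2 (From information to deviations).** *Every cell satisfies $J\le2D\ln(1+t)$. Moreover:*

*(a) If $\mathcal F$ is substantial, then $D(\mathcal F)\gtrsim n\varepsilon/L$.*

*(b) For every $\mathcal F$, $\ J(\mathcal F)^2\le8n\sum_{\mathcal F}\frac{D^2}r\cdot\frac{\ln^2(1+t)}t$.*

*(c) In every stratum, $(\sum_xJ)^4\le64k\lambda^2\sum_xD^2$.*

*Proof.* We have $\phi(1+t)\le t\ln(1+t)$. For $t\le1$, we also have $\phi(1-t)\le t^2\le2t\ln(1+t)$. This proves the first claim. Below we use $\ln(1+t)\le\sqrt t$.

(a) Put $\delta=D(\mathcal F)/n$. Jensen's inequality and (5) give
$$\varepsilon/12\le2\delta\ln(1+2/\delta)\le2\sqrt{2\delta}.$$
So $\delta\gtrsim\varepsilon^2$, the logarithm is $O(L)$, and $\delta\gtrsim\varepsilon/L$.

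(b) Write $D=\sqrt{D/\eta}\,\sqrt{D^2/(rt)}$, and apply Cauchy–Schwarz and (5).

(c) By Cauchy–Schwarz and (5), $\sum_xJ\le2\sum_xD\sqrt t\le2(2\lambda\sum_xD)^{1/2}$. Raise this to the fourth power and use $(\sum_xD)^2\le k\sum_xD^2$. ∎

**Lemma 3 (Detection from positive labels).** *One of the pair tests for the positive class rejects with probability at least $0.95$ in each of these cases:*

*(i) $\{\lambda\le1\}$ is substantial and $n\gg\Phi_1$.*

*(ii) $D(\{r\le1<\lambda\})\gtrsim n\delta$ and $n\gg\Phi_2(\delta)$, for some $\delta>0$.*

*(iii) $c\sum_{r>1}D^2/r\gg\sqrt{mk}$.*

*Proof.* The bounds $q,D\le r$ hold for either class. The right side in Lemma 1 is therefore at most $\sqrt{2\min(n,m)}$ for $w^{(1)}$, and at most $\sqrt{2\min(n,mk)}$ for $w^{(2)}$.

In case (i), use $w^{(1)}$. By Lemma 2(c) and Hölder's inequality, the left side is $\gtrsim c(n\varepsilon)^4/(km^3)$. This is $\gg\sqrt{\min(n,m)}$ when $n\gg\Phi_1$.

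In case (ii), use $w^{(2)}$. By Cauchy–Schwarz, the left side is $\gtrsim c(n\delta)^2/(mk)$. This is $\gg\sqrt{\min(n,mk)}$ when $n\gg\Phi_2(\delta)$.

In case (iii), the left side for $w^{(2)}$ is at least $\frac c2\sum_{r>1}D^2/r$. ∎

### A.3 The upper bounds of Theorem 2

Let $n\gg\Phi_1+\Phi_2(\varepsilon/L)+\Phi_3$. One of the sets $\{\lambda\le1\}$, $\{r\le1<\lambda\}$ and $\{r>1\}$ is substantial. For the first, apply Lemma 3(i). For the second, apply Lemmas 2(a) and 3(ii). For the third, Lemma 2(b) gives $\sum_{r>1}D^2/r\gtrsim n\varepsilon^2$, so Lemma 3(iii) applies.

Now write $\Phi_1=\min\{\Phi_1',\Phi_1''\}$ in the order displayed in Section 4.2. Comparing exponents gives
$$\frac{(mk/c)^{2/3}}{(\varepsilon/L)^{4/3}}=(\Phi_1')^{7/15}\Phi_3^{8/15}(k\varepsilon)^{4/15}L^{4/3}=(\Phi_1'')^{4/9}\Phi_3^{5/9}k^{5/18}\varepsilon^{2/9}L^{4/3}.$$
For fixed $k$, it follows that $\Phi_2(\varepsilon/L)\lesssim\Phi_1+\Phi_3$. Only positive labels were used, so these upper bounds hold for every $b$. ∎

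### A.4 The upper bound of Theorem 3

Fix $k$, and let $n\gg\Phi_1+\Phi_4+\Phi_5$. If the first entry of $\Phi_4$ is the smaller one, Section A.3 applies. Otherwise $u=b/(c\varepsilon)\ge1$. With $L_0=\ln(1+u)$, we then have
$$bn\varepsilon\gg m^{3/4}+L_0 . \tag{6}$$
We also have $n\varepsilon\gg m^{6/7}c^{-1/4}$ from $\Phi_1$, and $n\varepsilon\gg m^{3/4}/c$ from (6). Their geometric mean with weights $2/3$ and $1/3$ gives
$$n\varepsilon\gg m^{3/4+1/14}c^{-1/2}. \tag{7}$$

Put $G=1200mk$ and $t_0=8G^4m^2k/\alpha_0$. Then $\ell=\ln(1+t_0)\lesssim m^{1/14}$. Lemma 3(i) handles the case in which $\{\lambda\le1\}$ is substantial. We divide the cells with $\lambda>1$ into five sets, and suppose in turn that each set $\mathcal F$ is substantial.

**Set 1: $t\le t_0$ and $r\le1$.** Here $D(\mathcal F)\gtrsim n\varepsilon/\ell$. By (7), $n\gg\Phi_2(\varepsilon/\ell)$, so Lemma 3(ii) applies.

**Set 2: $t\le t_0$ and $r>1$.** Use the pair test for class $y$ with $w=w^{(3)}$. Put $d=c_yD$, $j=c_yJ$ and $S=\sum g^2wd^2$.

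In every cell, $w\le\sqrt m$ and $gwc_yq=gwar/\lambda\le2$. The condition of Lemma 1 thus follows from $S\gg(4mk+\sqrt m\,S)^{1/2}$, and hence from $S\gg\sqrt m$.

On $\mathcal F$, (5) gives
$$1/w\le m^{-1/2}+2r/\lambda+2c_yq\le m^{-1/2}+2/t+2d/t .$$
Also $j\le2d\min\{\ell,\sqrt t,t\}$ and $\ell\lesssim m^{1/4}$. Therefore
$$wd^2\gtrsim\min\{\sqrt m\,d^2,\,td^2,\,td\}\gtrsim\min\{j^2,j\}.$$
Let $j_{\mathcal F}=\sum_{\mathcal F}j$, which is $\gg m^{3/4}$ by (6). Either the cells with $j\ge1$ or those with $j<1$ carry half of this sum. Hence
$$S\gtrsim\min\{j_{\mathcal F},\,j_{\mathcal F}^2/(mk)\}\gg\sqrt m.$$

**Set 3: $t>\max(t_0,u^2)$ and $r>1$.** Since $\ln(1+t)\le4t^{1/4}$, we have $\ln^2(1+t)/t\le16/u$. Lemma 2(b) and (6) give
$$c\sum_{\mathcal F}D^2/r\gtrsim cun\varepsilon^2=bn\varepsilon\gg\sqrt m.$$
Lemma 3(iii) applies.

**Set 4: $t>\max(t_0,u^2)$ and $r\le1$.** Lemma 2(a) gives $D(\mathcal F)\gtrsim n\varepsilon/L$. If $b\le c\sqrt\varepsilon$, then (6) gives $n\gg m^{3/4}/(c\varepsilon^{3/2})\gtrsim\Phi_2(\varepsilon/L)$, and Lemma 3(ii) applies. Otherwise $L_0\ge L/2$, so $D(\mathcal F)\gtrsim n\varepsilon/L_0$.

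**Set 5: $t_0<t\le u^2$.** Here $\ln(1+t)\le2L_0$, so again $D(\mathcal F)\gtrsim n\varepsilon/L_0$.

It remains to treat a set $\mathcal F\subseteq\{t>t_0\}$ with $D(\mathcal F)\gtrsim n\varepsilon/L_0$. We use the ratio test for class $y$, and again write $d=c_yD$. By (6), $\sum_{\mathcal F}d\ge k+5$. Delete the cells with $d<1/m$, so that the remaining sum is at least $5$.

Since $t>1$, we have $np(x,y,z)=q+D$, and so $\mathbb EA_x\ge d$. With probability at least $1-e^{-5}$, some remaining cell has $A_x\ge1$.

A Poisson variable $U$ satisfies $\mathbb E\frac{1+U}{1+\mathbb EU}=1$ and $\mathbb E\frac{1+\mathbb EU}{1+U}\le2$. Apply Markov's inequality to the at most $4mk$ counts $A$, $R$, $A_x$ and $A_x+R_x$. With probability at least $0.99$, each satisfies
$$G^{-1}\le\frac{1+U}{1+\mathbb EU}\le G.$$

By (5), $\lambda\ge tr\ge td$, and
$$\frac{(1+a)(1+r)}\lambda=\frac1\lambda+c_y\eta+\frac r\lambda+c_yq\le\frac{1/d+2+d}t=\frac{(1+d)^2}{td}.$$
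In a remaining cell with $A_x\ge1$, we have $A_x\ge(1+A_x)/2$ and $A+R\ge1+R$. Consequently
$$\frac{A_x(A+R)}{A(A_x+R_x)}\ge\frac{(1+d)\lambda}{4G^4(1+a)(1+r)}\ge\frac{td}{4G^4(1+d)}>\frac{t_0}{8G^4m}=\frac{mk}{\alpha_0}.$$
The ratio test therefore rejects with probability at least $0.98$. ∎

## B Proofs of the lower bounds

We use the mixture method [7, 12], and we hide informative blocks among uninformative ones as in [2, 3]. The idea of matching three moments within a stratum is due to [2]. Our construction in Section B.3 also matches the laws of all samples containing at most one label, which produces the dependence on $c$.

By leaving one symbol unused, we may assume that $k$ is even.

### B.1 A common reduction

An *array* is a function $\nu(x,y,z)\ge0$ with total mass $|\nu|$. Its Poisson experiment draws $\mathrm{Poi}(|\nu|)$ examples from $p=\nu/|\nu|$ and hides labels as usual. Put
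$$\mathcal I(\nu)=|\nu|\,I_p(X;Y|\mathbf Z)=\sum_{x,z}\nu(x,z)\,\mathrm{KL}\big(p(\cdot|x,z)\,\|\,p(\cdot|z)\big).$$

**Lemma 4 (Reduction to two priors).** *Let $n\ge400$, and let $\Pi_0,\Pi_1$ be priors on arrays of mass at least $n$. Suppose that $\mathcal I=0$ under $\Pi_0$, and that $\mathcal I\ge\varepsilon|\nu|$ with $\Pi_1$-probability at least $0.9$. If the two mixtures of Poisson experiments are within total variation $1/4$, then $N^*>n/2$.*

*Proof.* Suppose that $N^*\le n/2$. Run an optimal test on the first $N^*$ examples, and accept if there are too few. This rejects with probability at most $0.1$ under $\Pi_0$, and at least $0.9\cdot0.99\cdot0.9>0.8$ under $\Pi_1$. That contradicts the bound on total variation. ∎

To prove a bound $N^*\gtrsim\Phi$, we take $n=\gamma\Phi$ for a small constant $\gamma$. The bound is trivial if $n<400$.

Our priors consist of a fixed part and either $M-1$ or $M$ independent blocks. With probability $\pi\le1/2$, a block is *noise*, and its observations have law $\mathbb W$. Otherwise it is *signal*, with law $\mathbb S_i$ under $\Pi_i$. Put
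$$\Delta=\sum(\mathbb S_1-\mathbb S_0)^2/\mathbb W.$$
The $\chi^2$-divergence per block is at most $\Delta/\pi$. The total variation condition therefore holds if $M\Delta/\pi\le1/5$. If there are no noise blocks, it suffices that $M\Delta\le1/5$ with $\mathbb W=\mathbb S_0$.

Every construction with noise has two further properties. First, $\mathbb E|\nu|\le5n$. Second, under $\Pi_1$, each block independently contributes $\gtrsim Hn\varepsilon/M$ to $\mathcal I$ with probability at least $1/4$. Markov's and Chebyshev's inequalities then give the information condition of Lemma 4, once $H$ and $M$ exceed absolute constants. We choose $H$ first, then $\varepsilon_0\le1/(2H)$ and $\gamma$.

Several constructions use blocks of two cells from one stratum. Let $\mathbb Q_\mu$ be the law of independent Poisson counts with mean vector $\mu$. Direct summation gives
$$\sum\mathbb Q_\mu\mathbb Q_{\mu'}/\mathbb Q_\omega=\exp\langle\mu-\omega,\mu'-\omega\rangle,\qquad\langle v,v'\rangle=\sum_iv_iv_i'/\omega_i ,$$
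where identically zero coordinates are omitted. Take
$$\mathbb W=\mathbb Q_\omega,\qquad\mathbb S_0=\mathbb Q_\mu,\qquad\mathbb S_1=\tfrac12(\mathbb Q_{\mu+h}+\mathbb Q_{\mu-h}).$$
If exchanging the two cells fixes $\mu$ and $\omega$ and negates $h$, then $\langle h,\mu-\omega\rangle=0$. Expanding the square gives
$$\Delta=e^{\|\mu-\omega\|^2}\big(\cosh\|h\|^2-1\big). \tag{8}$$

### B.2 The term $\Phi_2(\varepsilon)$, for every $b\le c$

Here and in Section B.3 we may take $b=c$, since a test can hide the extra negative labels.

First, $N^*\gtrsim1/(c\varepsilon)$. To see this, use one stratum in which a symbol has probability $4\varepsilon$. Under the null, labels are fair everywhere. Under the alternative, that symbol is always positive, so the information is at least $4\varepsilon\ln(4/3)>\varepsilon$. The laws of one observation are within total variation $4c\varepsilon$. This proves $N^*\gtrsim\Phi_2(\varepsilon)$ when $mk$ is bounded.

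Otherwise, divide the cells into $M=mk/2$ pairs within strata. One pair is fixed, with mass $n$ and fair labels. Put $\pi=\min(1/2,n/M)$ and $r=Hn\varepsilon/M$.

- In a noise block, both cells have mass $\max(1,r)$ and fair labels.
- In a signal block, both cells have mass $r$. Under $\Pi_0$ the labels are fair. Under $\Pi_1$, a randomly chosen cell is entirely positive and the other is entirely negative.

Every stratum is balanced, so each signal block under $\Pi_1$ contributes $2r\ln2$ to $\mathcal I$. In (8), we have $\|\mu-\omega\|^2\le2$ and $\|h\|^2\le2cr^2\lesssim H^2\gamma^2$. Hence
$$\frac{M\Delta}\pi\lesssim\frac{H^4c^2(n\varepsilon)^4}{M^2\min(n,M)}\lesssim H^4\gamma^3 .$$
Lemma 4 gives $N^*\gtrsim\Phi_2(\varepsilon)$.

### B.3 The term $\Phi_1$, for every $b\le c$

If $k/c\ge\sqrt m$ or $m$ is bounded, comparing the two minima entry by entry gives $\Phi_1\lesssim\Phi_2(\varepsilon)$. So assume that $m$ is large and $k/c<\sqrt m$.

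The blocks are now strata. One stratum is fixed, with mass $n$ and a uniform table. Put $\pi=\min(1/2,n/m)$ and $\lambda=Hn\varepsilon/m$, so that $\lambda\le H\gamma\le1/4$.

A noise stratum has mass $1$ and a fair label independent of $X$. Its law of $X$ is drawn from $\mathrm{Dirichlet}(1/k,\dots,1/k)$.

A signal stratum has mass $\lambda$. Writing $y=\pm1$, its table is
$$p(x,y|z)=\frac{1+s\,\zeta_x+s'y}{2k}.$$
Here $\zeta$ is a uniformly random vector of $k$ signs summing to zero, and the sign of $s'$ is fair. The pair $(s,|s'|)$ is uniform on
$$\{(\tfrac13,0),(0,\tfrac13)\}\ \text{ under }\Pi_0,\qquad\{(0,0),(\tfrac13,\tfrac13)\}\ \text{ under }\Pi_1 .$$
The tables under $\Pi_0$ are products. When $s=|s'|=1/3$, the binary variables $\zeta_X$ and $Y$ have covariance $\pm1/9$, so the stratum contributes $\gtrsim\lambda$ to $\mathcal I$.

Condition on the number $j$ of examples in a stratum and on the set $\mathcal L$ of labelled positions. Since $b=c$, the set $\mathcal L$ is independent of the values of the examples. The signal likelihood is
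$$\prod_{i\in\mathcal L}\frac{1+s\zeta_{x_i}+s'y_i}{2k}\ \prod_{i\notin\mathcal L}\frac{1+s\zeta_{x_i}}k .$$
Averaging over $\zeta$ and the sign of $s'$ leaves a polynomial that is even in both $s$ and $s'$. The difference between the priors removes every monomial not divisible by $s^2s'^2$. Thus $\mathbb S_0$ and $\mathbb S_1$ agree unless $j\ge4$ and $|\mathcal L|\ge2$.

All three laws are invariant under permutations of the $k$ symbols. We may therefore compute $\Delta$ on *patterns*, which record the revealed labels and the partition of the positions by equality of feature values. Given $(j,\mathcal L)$, we need two estimates.

*The signal laws are close.* The labels have the same law under both priors, since $s'$ does. Under either prior, some feature value is repeated with probability at most $j^2/k$. The two laws of the pattern are therefore within $\ell_1$ distance $4j^2/k$.

*The noise covers every pattern.* Under the Dirichlet mixture, a given sequence with $v$ distinct symbols has probability at least $k^{-v}/j!$. A partition with $v\le k$ parts corresponds to $k(k-1)\cdots(k-v+1)\ge(k/e)^v$ sequences. Including the labels, every possible pattern has noise probability at least $(2e)^{-j}/j!$.

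Finally, $\Pr(|\mathcal L|\ge2\mid j)\le j^2c^2$. Combining these facts,
$$\Delta\le\sum_{j\ge4}\frac{(\lambda^j/j!)^2}{e^{-1}/j!}\cdot j^2c^2\cdot\frac{(4j^2/k)^2}{(2e)^{-j}/j!}\lesssim\frac{c^2}{k^2}\sum_{j\ge4}j^6(2e\lambda^2)^j\lesssim\frac{c^2\lambda^8}{k^2}.$$
Consequently
$$\frac{m\Delta}\pi\lesssim\frac{H^8c^2(n\varepsilon)^8}{k^2m^6\min(n,m)}\le H^8\gamma^7,$$
and Lemma 4 gives $N^*\gtrsim\Phi_1$.

### B.4 The terms $\Phi_3$ and $\Phi_4$

We return to the given $b\le c\le1/2$. Use $M=mk/2$ blocks of two cells, each cell of mass $r=n/(2M)$, and put $\delta=H\varepsilon$. The probabilities of the negative class in the two cells are:

- $(\delta,\delta)$ in a signal block under $\Pi_0$;
- $(2\delta,0)$ or $(0,2\delta)$, equally likely, in a signal block under $\Pi_1$;
- $(\delta_*,\delta_*)$ in a noise block, where $\delta\le\delta_*\le1/2$.

A cell with negative probability $v$ has positive, negative and unlabelled counts with means
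$$r\big(c(1-v),\ bv,\ 1-c+(c-b)v\big).$$
In the norm of (8), the derivative of this vector in $v$ has squared length
$$F\le r\Big(\frac c{1-\delta_*}+\frac b{\delta_*}+\frac{c^2}{1-c}\Big)\le r\Big(3c+\frac b{\delta_*}\Big).$$
Moreover, $\|h\|^2=2F\delta^2$ and $\|\mu-\omega\|^2=2F(\delta_*-\delta)^2$. In both applications below, a signal block lies in a stratum with negative probability $\delta$. Under $\Pi_1$ it contributes at least $-r\ln(1-\delta)\ge r\delta$ to $\mathcal I$.

*For $\Phi_3$*, take $b=0$, $\delta_*=\delta$ and no noise blocks. Then $\mathcal I\ge n\delta/2\ge n\varepsilon$ always holds under $\Pi_1$. Also $F\delta^2\lesssim H^2\gamma/\sqrt M$, so (8) gives $M\Delta\lesssim H^4\gamma^2$. Hence $N^*(c,0)\gtrsim\Phi_3$, which completes the proof of Theorem 2. ∎

*For $\Phi_4$*, use two symbols, so that $M=m$. If $m$ is bounded, then $\Phi_4\lesssim\Phi_5$, which Section B.5 covers. Otherwise take $\pi=1/2$ and $\delta_*=\min\{1/2,m^{1/4}\delta\}$. Then
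$$\sqrt m\,F\delta^2\le\frac n2\Big(\frac{5c\delta^2}{\sqrt m}+\frac{b\delta}{m^{3/4}}\Big)\le3H^2\gamma .$$
It follows that $\|\mu-\omega\|^2\le6H^2\gamma$ and $\|h\|^2\le6H^2\gamma/\sqrt m$. So $m\Delta/\pi\lesssim H^4\gamma^2$, and $N^*(c,b)\gtrsim\Phi_4$.

### B.5 The term $\Phi_5$

Use one stratum and a binary feature. Put
$$u=\frac b{c\varepsilon},\qquad\rho=\frac1{2\sqrt{1+u}},\qquad\Lambda=\ln\frac1\rho,\qquad\delta=\frac\varepsilon\Lambda .$$
Since $u\le1/\varepsilon$, we have $\delta\le\rho\le1/2$ when $\varepsilon_0$ is small.

Under both hypotheses, $p(X=1)=\rho$ and $p(y^-)=\delta$. Under the null, $X$ and $Y$ are independent. Under the alternative, every negative example has $X=1$, so $I(X;Y)\ge\delta\Lambda=\varepsilon$.

Consider the squared Hellinger distance $\sum(\sqrt{p_1}-\sqrt{p_0})^2$ between the laws of one observation. The outcomes with a negative label contribute at most $2b\delta$. For each of the other four outcomes, the two probabilities differ by at most $c\delta$, and the null probability is at least $c\rho/2$. The total is therefore at most $2b\delta+8c\delta^2/\rho$.

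Squared Hellinger distance is subadditive over independent observations, and a successful test requires it to be bounded away from zero. Thus
$$N^*(c,b)\gtrsim\frac1{b\delta+c\delta^2/\rho}\gtrsim\frac\Lambda{c\varepsilon^2(1+u)}\gtrsim\frac{\ln(1+u)}{c\varepsilon^2u}=\Phi_5 .$$
The last step uses $(1+1/u)\ln(1+u)\le1+\ln(1+u)\le2\Lambda$. Together with Sections B.3 and B.4, this completes the proof of Theorem 3. ∎
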